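# AN EXCLUDED-MINOR THEOREM FOR MULTICUT AND MULTIFLOW IN DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minor-closed classes of graphs on which the minimum directed multicut is within a constant factor of the maximum fractional multiflow. They are exactly the classes that omit some *nested double fan*, a member of an explicit family of planar graphs of treewidth at most three. In every other minor-closed class the worst ratio on $n$ vertices is $\Omega(\log n/\log\log n)$. For each fixed class of the first kind, a multicut within the constant factor is found in polynomial time. The result covers digraphs whose underlying graph has bounded outerplanarity, or excludes a fixed wheel or a fixed series-parallel graph as a minor.

**Keywords.** minimum multicut, maximum multiflow, duality, directed graph, excluded minor.

## 1. Introduction

Let $G=(V,E)$ be a digraph with $n$ vertices and a nonnegative rational capacity $u_e$ on each arc. We are given a list of *commodities*, each an ordered pair $(s,t)$ of distinct vertices. A *multicut* is a set of arcs meeting every directed path from the source of a commodity to its sink. Write $\Gamma$ for the minimum capacity of a multicut and $\Phi$ for the maximum total value of a fractional multiflow. We always have $\Phi\le\Gamma$.

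Costa, Létocart and Roupin [7] gave a greedy algorithm for rooted trees that builds an integral multiflow and a multicut of the same value. They also noted that total unimodularity gives $\Gamma=\Phi$ in every directed tree. We ask how far beyond trees this duality survives if a constant factor is allowed.

For undirected networks the answer is classical: $\Gamma/\Phi$ is bounded on a minor-closed class if and only if the class omits some graph [8], [12], [16]. For digraphs the ratio can be polynomial in $n$ [5]. Structural assumptions on a digraph will refer to its underlying simple undirected graph, and opposite arcs are allowed. The quasipartitions of Mémoli, Sidiropoulos and Sridhar [13] bound the ratio by $O(w\log n)$ for treewidth $w$. Kawarabayashi and Sidiropoulos [11] proved $O(\log^2n)$ for planar digraphs; see [4] for node weights and [1] for the related low-diameter decompositions. The closest earlier work is that of Salmasi, Sidiropoulos and Sridhar [15], who obtained constant bounds for treewidth two and for bounded pathwidth.

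We give the answer for all minor-closed classes. Define graphs $H_{k,j}$, each with two *poles* $a$ and $b$, as follows.

- $H_{k,0}$ is the edge $ab$.
- $H_{k,j+1}$ has *rim vertices* $r_0,\dots,r_k$, each adjacent to both poles. For $1\le i\le k$ it also contains a copy of $H_{k,j}$ with poles $r_{i-1}$ and $r_i$, all of whose other vertices are new.

The *nested double fan* of order $k$ is $H_k=H_{k,k}$. For a class $\mathcal G$, let $\gamma_{\mathcal G}(n)$ be the supremum of $\Gamma/\Phi$ over instances with $\Phi>0$, at most $n$ vertices, and underlying graph in $\mathcal G$.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(i) If $H_k\notin\mathcal G$ for some $k$, then $\gamma_{\mathcal G}(n)\le C_k$, where $C_k$ depends only on $k$. For fixed $k$, a multicut of capacity at most $C_k\Phi$ can be computed in polynomial time.*

*(ii) If $H_k\in\mathcal G$ for every $k$, then $\gamma_{\mathcal G}(n)=\Omega(\log n/\log\log n)$, even for acyclic digraphs.*

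**Corollary 2.** *For a fixed graph $X$, the ratio $\Gamma/\Phi$ is bounded on $X$-minor-free digraphs if and only if $X$ is a minor of some $H_k$. This holds when $X$ is a wheel or has treewidth at most two. The ratio is also bounded on $p$-outerplanar digraphs, for each fixed $p$.*

Taking $X$ to be $K_4$ or a large tree recovers the two results of [15], with larger constants. We know of no earlier constant bound for arbitrary fixed wheels, series-parallel graphs or $p$.

Part (ii) follows from a short recursive example, and the main work is part (i). We first observe that it suffices to cut the nearly shortest paths, provided this is repeated at geometrically decreasing cost. To cut them, each bag of a tree decomposition makes distance cuts, but only in a part of the tree called its *zone*. A Ramsey argument shows that zones have bounded overlap. A nearly shortest path that escaped all the cuts would yield one more level of a nested double fan.

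Section 2 gives the linear programs and studies the graphs $H_k$. Section 3 presents the algorithm, proves its guarantee and bounds its running time. Section 4 concludes.

## 2. The dual programs and the obstructions

Let $\mathcal P$ be the set of simple directed paths from the source of a commodity to its sink. By linear programming duality, $\Phi$ is the common value of

$$
\text{(MF)}\qquad \max\Big\{\sum_{P\in\mathcal P}f_P\ :\ \sum_{P\ni e}f_P\le u_e\ \ \forall e\in E,\quad f\ge0\Big\},
$$

$$
\text{(MC)}\qquad \min\Big\{\sum_{e\in E}u_ec_e\ :\ \sum_{e\in P}c_e\ge1\ \ \forall P\in\mathcal P,\quad c\ge0\Big\}.
$$

We regard $c_e$ as the length of $e$ and put $\operatorname{vol}(c)=\sum_e u_ec_e$.

Two adjacent vertices joined to all the vertices of a path form a planar graph of treewidth at most three. Both properties survive gluing along edges, so every $H_{k,j}$ has them. Contracting $ar_0$ and $r_1b$ exhibits $H_{k,j}$ as a minor of $H_{k,j+1}$. It follows that $H_{k,j}$ is a minor of $H_{k',j'}$, with the poles preserved, whenever $k\le k'$ and $j\le j'$.

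The next example uses recursive substitution, as in the diamond graphs of [10].

**Lemma 1.** *For each $k\ge2$ there is an acyclic instance with at most $4k^k$ vertices and $\Gamma/\Phi\ge k/2$ whose underlying graph is a minor of $H_{2k}$.*

*Proof.* Let $D_0$ be one arc $(a,b)$ of capacity 1, called a *unit arc*. To build $D_{j+1}$, take $k$ disjoint copies of $D_j$, with their commodities and with poles $a_i,b_i$. Add new poles $a,b$ and the arcs
$$(a,a_i),\ (b_i,b)\quad(1\le i\le k),\qquad (b_i,a_{i+1})\quad(1\le i<k),$$
each of capacity $k^k$. Add the commodity $(a_1,b_k)$.

The instance is $D_k$. It has $k^k$ unit arcs and $2(1+k+\dots+k^k)\le4k^k$ vertices, and its underlying graph is a minor of $H_{2k,k}$. Listing $a$, then the copies in order, then $b$, recursively gives a topological order.

Every path between the poles of a copy contains a unit arc. By the topological order, a path for the commodity $(a_1,b_k)$ crosses each of the corresponding $k$ copies from pole to pole. So length $1/k$ on unit arcs and $0$ elsewhere is feasible for (MC), and $\Phi\le k^{k-1}$.

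A multicut containing an arc of capacity $k^k$ costs at least $k^k$. Consider one made of unit arcs only. In every copy of $D_{j+1}$, it must separate the poles of at least one of the $k$ copies of $D_j$. Each unit arc of that copy is the only unit arc on some path between its poles, so all its unit arcs are cut. By induction, at most $(k-1)^j$ unit arcs remain in each copy of $D_j$. Hence $\Gamma\ge k^k-(k-1)^k\ge k^k/2$. □

Choosing the largest $k$ with $4k^k\le n$ proves Theorem 1(ii). Since $p$-outerplanar graphs form a minor-closed class, Corollary 2 follows from Theorem 1 and the next lemma.

**Lemma 2.** *Every wheel and every graph of treewidth at most two is a minor of some $H_k$. For every $p$, some $H_k$ is not $p$-outerplanar.*

*Proof.* Contracting $r_kb$ in $H_{k,1}$, for $k\ge2$, gives a graph containing a wheel with centre $a$ and $k+1$ rim vertices.

A graph of treewidth at most two is a subgraph of a two-terminal series-parallel graph. In $H_{3,j+1}$, contracting $ar_0$ and $r_2b$ puts two copies of $H_{3,j}$ in series between the poles. Contracting $ar_0,ar_2,r_1b,r_3b$ puts two copies in parallel. Induction on the series-parallel construction proves the first assertion.

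In a plane drawing of $H_{6,j+1}$, the paths $ar_ib$ occur in the cyclic order of their indices, since consecutive rim vertices are joined by copies of $H_{6,j}$. Thus either the cycle $ar_0br_3$ strictly encloses the copy on $r_1,r_2$, or the cycle $ar_3br_6$ strictly encloses the copy on $r_4,r_5$. By induction, every drawing of $H_{6,p+1}$ has $p+1$ nested disjoint cycles, so this graph is not $p$-outerplanar. □

## 3. A multicut algorithm in digraphs without a nested double fan

Assume that $G$ has no $H_k$ minor, where we may take $k\ge2$. Robertson and Seymour [14] proved that graphs excluding a fixed planar minor have bounded treewidth. So $G$ has a rooted tree decomposition $(T,(B_x)_{x\in T})$ with bags of size at most $\omega$, where $\omega\ge2$ depends only on $k$. Elements of $T$ are called *nodes*.

Assign each arc to one node whose bag contains both its ends. Let $T_x$ be the subtree rooted at $x$. Let $G_x$ consist of the vertices in the bags of $T_x$ and the arcs assigned to $T_x$. For $y\in T_x$, let $[x,y]$ be the tree path from $x$ to $y$. We use the separation property:
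$$\text{a vertex of }G_x\text{ that lies in a bag outside }T_x\text{ belongs to }B_x. \tag{1}$$

Fix the constants
$$
m=k+2,\qquad L_j=(10m\omega^2)^{j+1},\qquad K=3L_k,\qquad \Delta=\frac1{15\omega^2},\qquad \varepsilon=\frac{\Delta}{2}K^{-\omega^2}.
$$

Given lengths $c$, let $d$ denote directed distance in the whole digraph. The *length of a sequence* of vertices is the sum of the distances from each term to the next. A path from $v$ to $w$ is *nearly shortest* if its length is at most $d(v,w)+\varepsilon$. Subpaths of a nearly shortest path are nearly shortest.

### 3.1. The construction of the zones

**Step 1: regions.** A *thread* on $[x,y]$ is a sequence $(v_z)_{z\in[x,y]}$ with $v_z\in B_z$, read from $x$ down to $y$. Two threads are *disjoint* if they differ at every node. The path $[x,y]$ is *$j$-crossed* if it has $j$ pairwise disjoint threads of total length at most $j\Delta$. This property passes to subpaths, and no path is $(\omega+1)$-crossed.

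Label the nodes from the root down, giving the root label 1. For any other node $y$, let $x_j(y)$ be its nearest proper ancestor with label at most $j$. The label of $y$ is the least $j\ge1$ such that $[x_j(y),y]$ is not $j$-crossed. It is at most $\omega+1$. The *region* of $x$ is
$$R_x=\{x\}\cup\{y:\ x_j(y)=x\text{ for some }j\le\omega+1\}.$$
It is a connected subtree containing $x$ and its children. Each node lies in at most $\omega+2$ regions.

This labelling is a metric variant of Colcombet's splits of trees [6]. The use of a few paths crossing a decomposition follows the treatment of bounded pathwidth in [3] and [15].

**Step 2: scales.** The *scales* are the $\omega^2$ numbers $\frac\Delta2K^{-i}$, for $1\le i\le\omega^2$. The corresponding intervals $(\sigma,K\sigma]$ are disjoint, and a bag has fewer than $\omega^2$ ordered pairs of distinct vertices. So for each node $x$ we can choose a scale $\sigma_x$ such that
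$$d(v,w)\notin(\sigma_x,K\sigma_x]\qquad\text{for all }v,w\in B_x. \tag{2}$$
Note that $\varepsilon\le\sigma_x$ and $K\sigma_x\le\Delta/2$.

**Step 3: types.** For each scale $\sigma$ we define sets $\mathcal L_0,\dots,\mathcal L_k$ of ordered pairs of vertices. Put
$$\mathcal L_0=\{(a,b):\ d(a,b)\le\sigma,\ \ d(b,a)>K\sigma\}.$$
A pair $(a,b)\in\mathcal L_0$ belongs to $\mathcal L_{j+1}$ if there are $(v_1,w_1),\dots,(v_m,w_m)\in\mathcal L_j$ such that:

- (a) $d(a,v_i)\le2\sigma$ and $d(w_i,b)\le2\sigma$ for all $i$;
- (b) $d(w_i,v_{i+1})\ge2L_j\sigma$ for all $i<m$;
- (c) the sequence $v_1,w_1,\dots,v_m,w_m$ has length at most $\min\{d(v_1,w_m)+\sigma,\ L_{j+1}\sigma/2\}$.

The *type* at scale $\sigma$ of a pair in $\mathcal L_0$ is the largest $j\le k$ for which it lies in $\mathcal L_j$. A pair with $d(a,b)\le\sigma$ and $d(b,a)\le\sigma$ has type $-1$. Other pairs have no type.

A pair $(v,w)$ is *inherited from $x$* if some $(a,b)\in B_x\times B_x$ has the same type as $(v,w)$ at scale $\sigma_x$ and satisfies
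$$d(a,v)\le2\sigma_x,\qquad d(w,b)\le2\sigma_x .$$
We call $(a,b)$ a *witness*. In particular, an inherited pair has a type.

**Step 4: zones.** Let $y\in T_x$. The set $[x,y]\setminus R_x$ is a final segment of $[x,y]$. An *access* from $x$ to $y$ chooses a pair $(v_z,w_z)\in B_z\times B_z$ for each node $z$ of this segment, so that for each such $z$:

- the pair $(v_z,w_z)$ is not inherited from $x$;
- the sequence $v_z,\dots,v_y,w_y,\dots,w_z$, which runs down $[z,y]$ and back up, has length at most $2\sigma_z$.

The *zone* $Z_x$ consists of the nodes $y\in T_x$ to which $x$ has an access. It contains $R_x$, where the conditions are vacuous. Let $E_x$ be the set of arcs assigned to nodes of $Z_x$.

### 3.2. The multicut procedure

> **procedure** *Cutdown*$(G,c)$
>
> 1. Compute the distances, scales and zones. Set $F\leftarrow\emptyset$.
> 2. For each node $x$, each $s\in B_x$ and each $i=0,\dots,K-1$, choose $\theta\in[i\sigma_x,(i+1)\sigma_x)$ minimizing the capacity of
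> $$\{(p,q)\in E_x:\ d(s,p)\le\theta<d(s,q)\},$$
> and add this set to $F$.
> 3. Return $F$.

> **procedure** *Multicut*$(G,c)$, where $c$ is feasible for (MC)
>
> While some commodity has a path in $G$:
>
> 1. Run *Cutdown* on $G$, and also on $G$ with all arcs reversed.
> 2. Delete from $G$ the arcs selected in either run.
> 3. Set $c\leftarrow c/(1+\varepsilon)$.
>
> Return the set of deleted arcs.

The tree decomposition stays fixed. All the objects of subsection 3.1 are recomputed in each call of *Cutdown*.

### 3.3. The guarantee of the algorithm

Lemmas 3 to 6 concern one call of *Cutdown*. A *task* of a node $x$ is a nearly shortest path that

- lies in $G_x$,
- starts at a vertex $v\in B_x$ and ends at a vertex $w$ in a bag of $R_x$, and
- satisfies $d(v,w)>K\sigma_x$.

**Lemma 3.** *Let $P$ be a nearly shortest path in $G_x$ from $s\in B_x$ to $t$, with $d(s,t)\ge1/2$. Then some subpath of $P$ is a task of some node.*

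*Proof.* Suppose not. Let $y$ be the node to which the last arc of $P$ is assigned. For $z\in[x,y]$, let $v_z$ be the first vertex of the maximal final segment of $P$ lying in $G_z$. Then $v_x=s$, and $v_z\in B_z$ by (1). These vertices occur in order along $P$.

If $z,z'\in[x,y]$ and $z'\in R_z$, the subpath from $v_z$ to $v_{z'}$ is not a task. Its length is therefore at most $K\sigma_z+\varepsilon\le\Delta$, and so
$$\text{the thread }v_z,\dots,v_{z'}\text{ has length at most }\Delta. \tag{3}$$
For the same reason, $d(v_y,t)\le\Delta$.

Put $\delta_{\omega+2}=\Delta$ and $\delta_j=\delta_{j+1}+(3j-2)\Delta$. We prove the following by downward induction on $j$: if all interior nodes of $[z,z']\subseteq[x,y]$ have label at least $j$, then $d(v_z,v_{z'})\le\delta_j$.

For $j=\omega+2$ there is no interior node, and (3) applies. For smaller $j$, let $z_1,\dots,z_q$ be the interior nodes with label $j$, from top to bottom. If $q=0$, the induction hypothesis applies directly. Otherwise it gives $d(v_z,v_{z_1})\le\delta_{j+1}$. Also $x_j(z')=z_q$, so $d(v_{z_q},v_{z'})\le\Delta$ by (3). It remains to show
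$$d(v_{z_1},v_{z_q})\le3(j-1)\Delta. \tag{4}$$

The path $[z_1,z_q]$ is $(j-1)$-crossed. This is trivial for $j=1$. For $j>1$, it is a subpath of $[x_{j-1}(z_q),z_q]$, which is $(j-1)$-crossed because $z_q$ has label $j$. Fix $j-1$ disjoint threads on $[z_1,z_q]$ of total length at most $(j-1)\Delta$.

Since $x_j(z_{i+1})=z_i$, the segment $[z_i,z_{i+1}]$ is not $j$-crossed, and (3) holds on it. Hence on each segment the thread of $P$ agrees with one of the fixed threads at some node.

Start at $v_{z_1}$ and follow the thread of $P$ to such a meeting in the first segment. Follow the fixed thread met there to its last meeting with the thread of $P$. Then follow the thread of $P$ to the end of the last segment containing that meeting. This costs at most $2\Delta$ plus the length of the fixed thread. Repeat from the next segment. No fixed thread is used twice, which proves (4).

Finally, $\delta_1=\big(1+\tfrac12(\omega+1)(3\omega+2)\big)\Delta\le6\omega^2\Delta$. So $d(s,t)\le7\omega^2\Delta<1/2$, a contradiction. □

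**Lemma 4.** *At every scale, $\mathcal L_k$ is empty. Thus all types lie in $\{-1,\dots,k-1\}$.*

*Proof.* Divide all lengths by the scale, so that $\sigma=1$. A *model* of a minor consists of disjoint connected branch sets with the required adjacencies, taken in the underlying graph.

We show by induction on $j\le k$ that each $(a,b)\in\mathcal L_j$ has a model of $H_{k,j}$ with the following properties. Here $M$ is the union of the branch sets, and $M^-\ni a$ and $M^+\ni b$ are the branch sets of the poles.

- (M1) $d(a,v)\le L_j$ and $d(v,b)\le L_j$ for all $v\in M$.
- (M2) $d(v,a)>L_k$ for $v\in M\setminus M^-$, and $d(b,v)>L_k$ for $v\in M\setminus M^+$.

The case $j=k$ proves the lemma.

For $j=0$, take a shortest path from $a$ to $b$. Let $v^*$ be its last vertex with $d(v^*,a)\le L_k$, and note that $v^*\ne b$. Let $M^-$ be the part of the path up to and including $v^*$, and $M^+$ the rest. For $v\in M^-$ we have $d(v,a)\le L_k+1$, hence $d(b,v)>K-L_k-1\ge L_k$. The other conditions are immediate.

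Now let $(a,b)\in\mathcal L_{j+1}$, with pairs $(v_i,w_i)$ satisfying (a), (b) and (c). For $2\le i\le m-1$, let $M_i,M_i^-,M_i^+$ come from the induction hypothesis. For the two end pairs put
$$M_1=M_1^+=\{w_1\},\qquad M_m=M_m^-=\{v_m\},\qquad M_1^-=M_m^+=\emptyset .$$
Conditions (M1) and (M2) hold for these sets too.

Choose shortest paths $C_i$ from $w_i$ to $v_{i+1}$, $\alpha_i$ from $a$ to $v_i$, and $\beta_i$ from $w_i$ to $b$. We identify paths with their vertex sets. Let $W$ be the walk from $v_1$ to $w_m$ formed by the $C_i$ and by shortest paths from each $v_i$ to $w_i$. By (b) and (c),
$$\text{if the part of }W\text{ from }p\text{ to }q\text{ contains some }C_i\text{, then }d(p,q)\ge2L_j-1>L_j+2. \tag{5}$$

Call a vertex $v$ *before $i$* if $d(v,v_i)\le L_k$, and *after $i$* if $d(w_i,v)\le L_k$. No vertex is both, since $d(w_i,v_i)>K$. By (M2), a vertex of $M_i$ that is before $i$ lies in $M_i^-$, and one that is after $i$ lies in $M_i^+$. By (M1) and (c):

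- all vertices of $M_h$ and $C_h$ with $h<i$ are before $i$;
- all vertices of $M_h$ with $h>i$, and of $C_h$ with $h\ge i$, are after $i$.

*The rim.* For $1\le i\le m-1$, let $Y_i=M_i^+\cup C_i\cup M_{i+1}^-$. Each $Y_i$ is connected. The observations above show that $M_i\setminus(M_i^-\cup M_i^+)$ avoids every $C_h$ and every other $M_h$.

For $h<i$, each vertex of $Y_h$ is before $i$ or lies in $M_i^-$, and each vertex of $Y_i$ is after $i$ or lies in $M_i^+$. Hence $Y_h\cap Y_i=\emptyset$. We have obtained $k+1$ rim branch sets, consecutive ones being joined by internally disjoint models of $H_{k,j}$. Let $U$ be the union of all the $M_i$ and $C_i$.

*The poles.* We claim that $\alpha_i\cap U\subseteq Y_{i-1}$ for $2\le i\le m$. The vertices of $\alpha_i$ are before $i$. So they avoid $M_i\setminus M_i^-$, the $M_h$ with $h>i$, and the $C_h$ with $h\ge i$. If $\alpha_i$ met $M_h$ with $h<i$, we would have $d(v_h,v_i)\le L_j+2$. If it met $C_h$ with $h<i-1$ at a vertex $p$, we would have $d(p,v_i)\le2$. Both contradict (5), which proves the claim. By symmetry, $\beta_i\cap U\subseteq Y_i$ for $1\le i\le m-1$.

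Since $a$ lies on both $\alpha_2$ and $\alpha_3$, we have $a\notin U$. Let $M^-$ be the union of the initial segments of $\alpha_2,\dots,\alpha_m$ that stop just before first entering $U$. This set is connected, contains $a$, avoids $U$ and is adjacent to every $Y_i$. Define $M^+$ symmetrically from the final segments of $\beta_1,\dots,\beta_{m-1}$.

These two sets are disjoint. Indeed, a common vertex of $\alpha_i$ and $\beta_h$ with $h\ge i$ would be both before and after $i$. With $h<i$, it would give $d(w_h,v_i)\le4$, contrary to (5). So $M=U\cup M^-\cup M^+$ carries a model of $H_{k,j+1}$.

*The invariants.* For $v\in M^-$ we have $d(a,v)\le2$. For $v\in M\setminus M^-$ we have $d(w_1,v)\le L_{j+1}/2+L_j\le L_{j+1}-3$, and so $d(a,v)\le L_{j+1}$. For such $v$ we also have
$$3L_k<d(w_1,v_1)\le d(w_1,v)+d(v,a)+2,$$
which gives $d(v,a)>L_k$. The conditions involving $b$ follow symmetrically from the pair $(v_m,w_m)$. □

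**Lemma 5.** *Let $\chi=(k+1)\omega^2$ and $N=3\omega^2(\omega+2)\,\chi!$. Each node lies in fewer than $N$ zones. The set returned by Cutdown has capacity at most $\omega N\operatorname{vol}(c)/\varepsilon$.*

*Proof.* Suppose that $y\in Z_x$ for $N$ nodes $x$. All of them lie on the path from the root to $y$, and at least $N/\omega^2$ have the same scale $\sigma$. Among these, select the lowest, discard the at most $\omega+1$ others whose region contains it, and repeat. We obtain at least $3\chi!$ nodes $x_1,x_2,\dots$, numbered from top to bottom, with $x_j\notin R_{x_i}$ whenever $i<j$.

Fix an access from each $x_i$ to $y$. For $i<j$, let $\pi_{ij}$ be the pair that this access chooses at $x_j$. The distance from its first vertex to its second is at most $2\sigma$. By (2), applied in both directions, $\pi_{ij}$ has a type at scale $\sigma$.

Number the vertices of each bag. Colour $\{i,j\}$ with the type of $\pi_{ij}$ and the numbers in $B_{x_j}$ of its first and second vertices. By Lemma 4 there are at most $\chi$ colours. Every colouring of the edges of a complete graph on $3\chi!$ vertices with $\chi$ colours has a monochromatic triangle [9]. Let $i<j<l$ be one.

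Then $\pi_{il}=\pi_{jl}$. Call this pair $(v,w)$. The pair $(a,b)=\pi_{ij}$ lies in the bag of $x_j$ and has the same type. The access from $x_i$ gives $d(a,v)\le2\sigma$ and $d(w,b)\le2\sigma$. Hence $\pi_{jl}$ is inherited from $x_j$, contrary to the definition of an access from $x_j$. This proves the first assertion.

For fixed $x$ and $s$, the values of $\theta$ that select an arc $e$ form an interval of length at most $c_e$. Bound each minimum in *Cutdown* by the average over its interval and sum over $i$. The selected arcs have capacity at most $\sigma_x^{-1}\sum_{e\in E_x}u_ec_e$. Summing over $s$ and $x$ proves the second assertion. □

**Lemma 6.** *The set $F$ returned by Cutdown contains an arc of every task.*

*Proof.* Given a task, choose a node $x$ of greatest depth that has a task $Q$ among its subpaths. It suffices to show that $F$ meets $Q$.

Call an arc of $Q$ *covered* if it lies in a subpath of $Q$ whose pair of ends is inherited from $x$. We first show that every uncovered arc of $Q$ belongs to $E_x$.

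Let $e$ be uncovered and assigned to the node $y$. For $z\in[x,y]\setminus R_x$, let $Q_z$ be the maximal subpath of $Q$ that contains $e$ and lies in $G_z$. Denote its ends by $v_z,w_z$. Since $R_x$ is connected, it is disjoint from $T_z$. So both ends of $Q$ lie in bags outside $T_z$, and (1) gives $v_z,w_z\in B_z$.

By the choice of $x$, the path $Q_z$ is not a task of $z$. Hence $d(v_z,w_z)\le K\sigma_z$, and (2) improves this to $d(v_z,w_z)\le\sigma_z$. So $Q_z$ has length at most $2\sigma_z$. The paths $Q_z$ are nested, and no pair $(v_z,w_z)$ is inherited from $x$, because $e$ is uncovered. These pairs therefore form an access to $y$, and $e\in E_x$.

Now divide all lengths by $\sigma_x$. Every subpath of $Q$ then has length at most the distance between its ends plus 1. Let $s$ be the first vertex of $Q$. For $0\le i<K$, let $\theta_i\in[i,i+1)$ be the threshold chosen for $x$ and $s$. Since $Q$ ends at distance more than $K$ from $s$, it has an arc $e_i=(p,q)$ with $d(s,p)\le\theta_i<d(s,q)$. If some $e_i$ is uncovered, it belongs to $F$ and we are done.

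Suppose that every $e_i$ is covered. Choose for it a subpath whose ends form an inherited pair $(v_i,w_i)$, together with a witness. The *type of the index $i$* is the type of this pair. The subpath has length at most 2. So, measuring length along $Q$ from $s$, it lies strictly between positions $i-2$ and $i+4$. For $i'\ge i+6$ it follows that $w_i$ precedes $v_{i'}$ on $Q$ and
$$d(w_i,v_{i'})>i'-i-7. \tag{6}$$

We claim that, for $0\le j\le k$, any $L_j$ consecutive indices include one of type at least $j$.

For $j=0$, suppose that $L_0$ consecutive indices all have type $-1$. Since $L_0>12\omega^2$, we can choose $\omega^2+1$ of them spaced 12 apart. Two of these, $i<i'$, have the same witness $(a,b)$. Then
$$d(w_i,v_{i'})\le d(w_i,b)+d(b,a)+d(a,v_{i'})\le5,$$
contrary to (6).

Assume the claim for some $j<k$, and suppose that $L_{j+1}$ consecutive indices all have type at most $j$. Among the first $4m\omega^2L_j$ of them, choose $m\omega^2$ blocks of $L_j$ consecutive indices, with $3L_j$ indices between successive blocks. Pick an index of type exactly $j$ in each block. Some $m$ of the picked indices have the same witness $(a,b)$, which also has type $j$.

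The $m$ corresponding pairs lie in $\mathcal L_j$ and satisfy condition (a). Condition (b) follows from (6), since $3L_j-7\ge2L_j$. The pairs occur in order on a subpath of $Q$ of length at most
$$4m\omega^2L_j+6\le L_{j+1}/2,$$
and this subpath is within 1 of shortest, so condition (c) holds. Thus $(a,b)\in\mathcal L_{j+1}$, although its type is $j$. This proves the claim.

Since $K\ge L_k$, some index has type $k$, contradicting Lemma 4. □

*Proof of the bound in Theorem 1(i).* Suppose that $c$ is feasible at the start of an iteration of *Multicut*. Let $P$ be a path of length at most $1+\varepsilon$ for a commodity $(s,t)$. Since $d(s,t)\ge1$, this path is nearly shortest.

Let $x$ be the lowest node with $P\subseteq G_x$. Either an arc of $P$ is assigned to $x$, or two consecutive arcs lie in the subgraphs of different children of $x$. In both cases $P$ has a vertex $v\in B_x$.

If $d(v,t)\ge1/2$, Lemmas 3 and 6 show that the first call of *Cutdown* cuts $P$. Otherwise $d(s,v)\ge1/2$, and the call on the reversed digraph cuts $P$. So every remaining commodity path has length greater than $1+\varepsilon$, and $c/(1+\varepsilon)$ is feasible in the remaining digraph.

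That digraph still has no $H_k$ minor, so the argument can be repeated. The lengths tend to zero while remaining feasible, so eventually no commodity has a path. By Lemma 5, the deleted arcs have capacity at most
$$
\frac{2\omega N}{\varepsilon}\sum_{i\ge0}(1+\varepsilon)^{-i}\operatorname{vol}(c)\ \le\ \frac{4\omega N}{\varepsilon^2}\operatorname{vol}(c), \tag{7}
$$
where $c$ denotes the initial lengths. Starting from an optimal solution of (MC) gives the bound, with $C_k=4\omega N/\varepsilon^2=(k\omega)^{O(k\omega^2)}$. □

### 3.4. The running time of the algorithm

Let $k$ be fixed. A tree decomposition with $O(n)$ nodes can be found in polynomial time [2]. So can an optimal solution of (MC), and we may take $c_e\le1$. Every simple path then has length less than $n$, so *Multicut* makes $O(\varepsilon^{-1}\log n)$ iterations.

In a call of *Cutdown*, we first compute all distances. The remaining steps are as follows.

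- Whether $[x,y]$ is $j$-crossed is decided by a shortest-path computation whose states are $j$-tuples of distinct vertices of a bag.
- The sets $\mathcal L_j$ are computed by enumerating tuples of $2m+2$ vertices.
- To test for an access from $x$ to $y$, move upward from $y$. At each node $z$, keep for every non-inherited pair the least length of a valid sequence below it, and discard the pair if that length exceeds $2\sigma_z$.
- Each threshold has $O(n)$ relevant values.

Each step takes polynomial time, with an exponent depending on $k$. This completes the proof of Theorem 1.

## 4. Conclusion

Nested double fans are the only obstruction to a constant ratio between directed multicut and fractional multiflow in a minor-closed class. Together with [13], this gives a near-sharp alternative for minor-closed classes of bounded treewidth: the worst ratio is either bounded, or lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

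The result also has a metric form. Given lengths $c$, make every pair at distance at least 1 a commodity. Since (7) holds for all capacities, the minimax theorem gives a random multicut containing each arc $e$ with probability at most $C_kc_e$. Conversely, such distributions bound $\Gamma/\Phi$. So Theorem 1 also characterizes the minor-closed classes that admit $O(1)$-Lipschitz quasipartitions in the sense of [13].

We have not tried to optimize $C_k$, which is very large. Our multiflows are also fractional, unlike those of [7]. The lower bound applies to integral multiflows as well, but we leave open whether the upper bound does when capacities are integers.
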